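\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\U}{\mathbf U}
\newcommand{\B}{\mathbf B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sigma_\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bfseries Convergence without Collapse in Smoothed Least-Absolute
Conditional Scaling for Nongeneric Data}
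\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accumulation points of smoothed-$\ell_1$ conditional SMACOF are known to be
stationary if no pair with positive dissimilarity collapses. We derive this
separation from the unmodified iteration, with no genericity assumption on
the data. The iterates converge from every start. Whenever the initial
covariate transformation is invertible, pairs with distinct covariates stay
separated and satisfy an explicit lower bound in the limit. With tied or absent
covariates, the default one-update algorithm converges to a separated
second-order stationary point from almost every start, provided that the latent
dimension is at least two and the positive dissimilarities connect the objects.
The dimension condition is sharp: on the line, a three-object problem collapses
with probability at least $1/3$ under the usual random initialization.
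\end{abstract}

\section{Introduction}
Conditional multidimensional scaling (MDS) explains dissimilarities by
distances that combine $p$ latent coordinates with a linear transformation $\B$
of $q$ known covariates \citep{bui}. To reduce the effect of corrupted
observations, \citet{lingbui} fit this model under the Fair loss, and
\citet{ling} under the smoothed absolute loss
\[
\rho_\eps(r)=\sqrt{r^2+\eps^2}-\eps,\qquad \eps>0.
\]
The latter algorithm, sL1-cSMACOF, alternates residual reweighting with $m$
SMACOF updates, where $m=1$ is the default. Its main guarantee
\citep[Theorem~3.4]{ling} is that an accumulation point is stationary \emph{if}
every pair with positive dissimilarity has positive distance there. This
hypothesis cannot be checked on a finite run, and a limit that violates it can
have a direction of first-order descent. Convergence of the whole sequence is
also left open there.

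The difficulty is already present in ordinary SMACOF. Local minimizers of
stress have no such collisions \citep{dl84}, but this does not constrain the
limits of the algorithm, and local convergence analyses assume positive
distances \citep{dl88,dl24}. The \L ojasiewicz inequality yields convergence of
descent sequences \citep{abs}, including an inertial form of SMACOF \citep{rs},
to generalized critical points. Such points may be collapsed. In
difference-of-convex programming, directional stationarity is obtained by
changing the algorithm, through additional subproblems or random perturbations
\citep{pra,lhp,fy}. The standard saddle-avoidance theorems for unperturbed
iterations \citep{lee,mb} require a map that is smooth near the saddle and
pulls null sets back to null sets. The present map is discontinuous at
collisions, and its Jacobian can be singular everywhere.

We prove separation for the algorithm as it stands, with the data held fixed.
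Integer ratings, equal dissimilarities, symmetric designs, and sparse graphs
are all allowed. There are two main results. If $\B^{[0]}$ is invertible, a
determinant argument separates every pair with distinct covariates, for all
$p$, $m$, and latent starts (Theorem~\ref{thm:det}). This covers the choice
$\B^{[0]}=0.1\mathbf I$ of \citet{ling}. For tied covariates, including
ordinary robust MDS, we show that almost every start has a separated
second-order stationary limit when $p\ge2$, $m=1$, and the positive
dissimilarities connect the objects (Theorem~\ref{thm:main}). The reason is
that the update expands volume by an unbounded factor near a collision, whereas
its algebraic degree limits how often it can fold. Bounding volume growth by
degree is an idea from entropy theory \citep{gromov,yomdin}, which we apply at
a singularity of the map.

Section~\ref{sec:model} sets up the model and differentiates the update.
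Section~\ref{sec:det} treats convergence and distinct covariates.
Section~\ref{sec:ae} proves the almost-everywhere theorem, and
Section~\ref{sec:line} shows that it fails on the line. We close with the
remaining limitations.

\section{Model and Reweighted Update}\label{sec:model}
Consider $n$ objects and a set $\cP$ of active pairs $k=(i,j)$, $i<j$, with
weights $w_k>0$ and dissimilarities $\delta_k\ge0$. We suppose that
$\cP_+=\{k\in\cP:\delta_k>0\}$ is nonempty. Let $p\ge1$ and $q\ge0$, and let
$\mathbf V\in\R^{n\times q}$ have rows $\mathbf v_i^\top$. The parameter space
is
\[
\Omega_0=\{\X=(\U,\B)\in\R^{n\times p}\times\R^{q\times q}:
\mathbf 1^\top\U=0\},
\]
with the Frobenius inner product and Lebesgue measure. For $k=(i,j)$, put
\[
a_k=\mathbf v_i-\mathbf v_j,\qquad x_k=\mathbf u_i-\mathbf u_j,\qquad
b_k=\B^\top a_k,\qquad A_k\X=(x_k,b_k).
\]
Each linear map $A_k$ has rank at least $p$. With $d_k(\X)=\|A_k\X\|$ and
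$r_k=\delta_k-d_k$, the objective is
\[
\se(\X)=\sum_{k\in\cP}w_k\rho_\eps(r_k(\X)).
\]
A pair is \emph{tied} if $a_k=0$, so every pair is tied when $q=0$. A point is
\emph{separated} if $d_k>0$ for all $k\in\cP_+$, and \emph{collapsed}
otherwise. The objective is Lipschitz and semialgebraic, and it is real analytic
on the separated set. The following assumption of \citet{ling} is in force
throughout.

\begin{assumption}[Connectivity and rank]\label{ass:basic}
The graph with edge set $\cP$ is connected, and $\mathbf V$ is centered with
rank $q$.
\end{assumption}

For positive weights $\omega=(\omega_k)$, the operators
$H_\omega=\sum_k\omega_kA_k^*A_k$ and $G_\omega=\sum_k\omega_ka_ka_k^\top$ are
then positive definite. Define
\[
\omega_k(\X)=\frac{w_k}{\sqrt{r_k(\X)^2+\eps^2}},\qquad
\kappa_k(\X)=\begin{cases}\delta_k/d_k(\X),&d_k(\X)>0,\\0,&d_k(\X)=0,\end{cases}
\]
and write $H(\X)=H_{\omega(\X)}$. The fixed-weight update
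$\Y^+=S_\omega(\Y)$ is the solution of
\begin{equation}\label{eq:update}
\sum_{k\in\cP}\omega_kA_k^*\bigl(A_k\Y^+-\kappa_k(\Y)A_k\Y\bigr)=0 .
\end{equation}
Without its stopping rule, sL1-cSMACOF is the iteration
\[
\X^{[v+1]}=T(\X^{[v]}),\qquad T(\X)=S_{\omega(\X)}^{\,m}(\X).
\]
Its inner iterates are $\X^{[v,j]}=S^{\,j}_{\omega(\X^{[v]})}(\X^{[v]})$ for
$0\le j\le m$. We also use
\begin{equation}\label{eq:xi}
\xi(\X)=H(\X)\bigl(\X-S_{\omega(\X)}(\X)\bigr)
=\sum_k\omega_k(\X)(1-\kappa_k(\X))A_k^*A_k\X ,
\end{equation}
which equals $\nabla\se(\X)$ at separated points.

\subsection{Descent and derivatives}
The first lemma is the majorization argument of \citet{ling}, summed over the
inner updates.

\begin{lemma}[Descent]\label{lem:descent}
Let $L_v=\sum_{j<m}\|\X^{[v,j+1]}-\X^{[v,j]}\|$. From any start, the sequence
$\X^{[v]}$ is bounded, and there are $\mu,\mu'>0$ such that, for all $v$,
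\[
\se(\X^{[v]})-\se(\X^{[v+1]})\ge\frac{\mu}{2m}L_v^2,\qquad
\|\xi(\X^{[v]})\|\le\mu'L_v .
\]
\end{lemma}
\begin{proof}
Put $\omega=\omega(\X^{[v]})$ and $\Phi=\frac12\sum_k\omega_kr_k^2$. Concavity
of the square root gives $\se-\se(\X^{[v]})\le\Phi-\Phi(\X^{[v]})$. By
Cauchy--Schwarz, the quadratic
\[
\X\mapsto\tfrac12\sum_k\omega_k\bigl(\delta_k^2+\|A_k\X\|^2
-2\kappa_k(\Y)\langle A_k\Y,A_k\X\rangle\bigr)
\]
majorizes $\Phi$ and agrees with it at $\Y$. Its Hessian is $H_\omega$ and its
minimizer is $S_\omega(\Y)$. An inner displacement $h$ therefore lowers $\Phi$
by at least $\frac12\langle h,H_\omega h\rangle$. Hence $\se(\X^{[v]})$ is
nonincreasing, which bounds the distances and, since $H_w\succ0$, the iterates.
Consequently $\mu I\preceq H(\X^{[v]})\preceq\mu'I$ for some $\mu,\mu'>0$, and
both inequalities follow.
\end{proof}

At a separated point, set $M(\X)=H(\X)-\nabla^2\se(\X)$. Direct
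differentiation gives $M=\sum_kM_k$, where
\begin{equation}\label{eq:M}
\langle h,M_kh\rangle=\frac{\omega_kr_k^2}{r_k^2+\eps^2}
\langle s_k,A_kh\rangle^2+\omega_k\kappa_k\|(I-s_ks_k^\top)A_kh\|^2,
\qquad s_k=\frac{A_k\X}{d_k},
\end{equation}
and $M_k=0$ if $d_k=\delta_k=0$. Each $M_k$ is positive semidefinite, and it is
continuous except where $d_k=0<\delta_k$.

\begin{lemma}[Derivative of the update]\label{lem:deriv}
\textup{(i)} If $m=1$, there is a constant $c$ such that
$\|H(\X)DT(\X)-M(\X)\|\le c\|\X-T(\X)\|$ at every separated $\X$.

\textup{(ii)} For any $m$, a separated stationary point is fixed by $T$, and
$DT=I-P\nabla^2\se$ there for some symmetric $P\succ0$.
\end{lemma}
\begin{proof}
For (i), differentiate $H(\X)(\X-T(\X))=\nabla\se(\X)$ and use the fact that
$H$ is globally Lipschitz. For (ii), all inner iterates equal the stationary
point by \eqref{eq:xi}. The derivative of $S_\omega$ at fixed $\omega$ is
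$H^{-1}K$, where $K\succeq0$ is the Hessian of the convex function
$\sum_k\omega_k\delta_kd_k$. The derivatives $h_j$ of the inner iterates in a
direction $h_0$ thus satisfy $h_{j+1}=H^{-1}Kh_j+Rh_0$, where $R$ accounts for
the weights and does not depend on $j$. By (i),
$H^{-1}K+R=I-H^{-1}\nabla^2\se$. Therefore
\[
h_{j+1}-h_0=H^{-1}K(h_j-h_0)-H^{-1}\nabla^2\se\,h_0,
\]
and $P=\sum_{j<m}(H^{-1}K)^jH^{-1}$.
\end{proof}

\subsection{An instability criterion}
We use the following standard cone estimate twice.

\begin{lemma}[Persistence of growth]\label{lem:cone}
Let $\Lambda$ be diagonalizable over $\R$ with spectral radius $\lambda>1$.
There are a subspace $F\ne\{0\}$ and $\eta>0$ such that every sequence with
$h_0\in F\setminus\{0\}$ and $\|h_{t+1}-\Lambda h_t\|\le\eta\|h_t\|$ is
unbounded.
\end{lemma}
\begin{proof}
By equivalence of norms, we may assume that the eigenspaces are orthogonal.
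Let $F$ be the sum of those with eigenvalue $\pm\lambda$, let $\pi$ project onto
$F$, and let $\lambda'<\lambda$ be the norm of $\Lambda$ on $F^\perp$. If
$\|h_t-\pi h_t\|\le\|\pi h_t\|$, then
\[
\|\pi h_{t+1}\|\ge(\lambda-2\eta)\|\pi h_t\|,\qquad
\|h_{t+1}-\pi h_{t+1}\|\le(\lambda'+2\eta)\|\pi h_t\|.
\]
Choose $\eta$ with $\lambda-2\eta>\max\{1,\lambda'+2\eta\}$ and use induction.
\end{proof}

\section{Convergence and Deterministic Separation}\label{sec:det}
\subsection{Finite length from every start}
Let $\partial$ denote the Clarke subdifferential. We use the nonsmooth
\L ojasiewicz inequality of \citet{bdls}: if $f$ is locally Lipschitz and
semialgebraic, each point $\X^*$ has a neighborhood $O$ and constants $c>0$ and
$\theta\in[0,1)$ such that
\begin{equation}\label{eq:KL}
(f(\X)-f(\X^*))^\theta\le c\|\xi\|\quad
\text{whenever }\X\in O,\ f(\X)>f(\X^*),\ \xi\in\partial f(\X).
\end{equation}
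The next proof follows the usual scheme \citep{abs}, once the zero-distance
convention is seen to select a Clarke subgradient.

\begin{theorem}[Whole-sequence convergence]\label{thm:length}
For every start and every $m\ge1$, $\sum_vL_v<\infty$. Thus the outer and inner
iterates converge to a single point $\X^*$. If $\X^*$ is separated, then
$\nabla\se(\X^*)=0$ and
\begin{equation}\label{eq:rate}
\min_{N/2\le v<N}\|\nabla\se(\X^{[v]})\|^2=o(N^{-2}).
\end{equation}
\end{theorem}
\begin{proof}
Choose $h$ with $A_kh\ne0$ for all $k$. For any $\X$, the points $\X\pm th$ are
separated for small $t>0$. As $t\downarrow0$, their gradients tend to
\[
\xi(\X)\mp\sum_{k:\,d_k(\X)=0}\omega_k(\X)\delta_k\frac{A_k^*A_kh}{\|A_kh\|}.
\]
Averaging the two limits shows that $\xi(\X)\in\partial\se(\X)$.

Let $\X^*$ be an accumulation point, so that
$e_v=\se(\X^{[v]})-\se(\X^*)$ decreases to zero. If some $e_v$ vanishes, then
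$L_t=0$ for $t\ge v$. Otherwise, Lemma~\ref{lem:descent} and \eqref{eq:KL} give
a constant $c'$ such that
\[
e_v^{1-\theta}-e_{v+1}^{1-\theta}\ge(1-\theta)e_v^{-\theta}(e_v-e_{v+1})
\ge L_v/c'\quad\text{whenever }\X^{[v]}\in O.
\]
Pick $v_1$ such that $O$ contains the closed ball about $\X^*$ of radius
$\|\X^{[v_1]}-\X^*\|+c'e_{v_1}^{1-\theta}$. By induction and telescoping, all
later outer iterates lie in this ball, and
$\sum_{v\ge v_1}L_v\le c'e_{v_1}^{1-\theta}$. Hence
$\sum_v\|\xi(\X^{[v]})\|<\infty$. Near a separated limit, $\xi=\nabla\se$ is
continuous, which gives the last two assertions.
\end{proof}
The bound corresponding to \eqref{eq:rate} in \citet{ling} is $O(N^{-1})$,
although its constant is explicit.

\subsection{Pairs with distinct covariates}
Let $\mathbf L_\omega$ be the Laplacian of the active graph with weights
$\omega$. For $k=(i,j)$, define the leverages
\[
\ell_k^{V}=w_k\,a_k^\top G_w^{-1}a_k,\qquad
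\ell_k^{U}=w_k\max_{z\perp\mathbf 1,\ z\ne0}
\frac{(z_i-z_j)^2}{z^\top\mathbf L_wz}.
\]
Both are at most one. The first is positive for untied pairs. The second is
$w_k$ times the effective resistance between $i$ and $j$, and it equals $2/n$
on the complete graph with unit weights.

\begin{theorem}[Separation from an invertible start]\label{thm:det}
Let $q\ge1$, let $p$, $m$, and $\U^{[0]}$ be arbitrary, and suppose that
$\det\B^{[0]}\ne0$. Every untied pair $k\in\cP_+$ has positive distance at all
inner and outer iterates, and
\begin{equation}\label{eq:sepV}
d_k(\X^*)\ge\ell_k^V\frac{\eps\delta_k}{\sqrt{\delta_k^2+\eps^2}}>0 .
\end{equation}
In particular, if no pair in $\cP_+$ is tied, the iterates converge to a
separated stationary point and \eqref{eq:rate} holds.
\end{theorem}
\begin{proof}
Let $\mathcal U$ be the set of untied pairs in $\cP_+$, which we may assume
nonempty. Let the columns of $Q$ be an orthonormal basis of
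$\operatorname{span}\{a_k:k\in\mathcal U\}$. Number the inner iterates
consecutively as $\Y_t=(\U_t,\B_t)$, and let $\omega^t$ be the weights used to
update $\Y_t$. By Theorem~\ref{thm:length}, $\Y_t\to\X^*$ and
$\omega^t\to\omega^*=\omega(\X^*)$. With $\widehat\B_t=Q^\top\B_t$ and
$\hat a_k=Q^\top a_k$, the covariate block of \eqref{eq:update} gives
\begin{equation}\label{eq:cocycle}
\widehat\B_{t+1}=P_t\Gamma_t\widehat\B_t,\qquad
P_t=Q^\top G_{\omega^t}^{-1}Q,\qquad
\Gamma_t=\sum_{k\in\mathcal U}\omega_k^t\kappa_k(\Y_t)\hat a_k\hat a_k^\top .
\end{equation}
If $\widehat\B_t$ has full row rank, then
$b_k=\widehat\B_t^\top\hat a_k\ne0$ for $k\in\mathcal U$. Hence
$\Gamma_t\succ0$, and $\widehat\B_{t+1}$ has full row rank. This proves the
assertion about finite iterates.

The distances are bounded and the weights have positive limits, so the
eigenvalues of $P_t$ and $\Gamma_t$ are bounded away from zero. If
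$d_k(\X^*)=0$ for some $k\in\mathcal U$, then
$\lambda_{\max}(\Gamma_t)\to\infty$, and therefore
\[
\frac{\det(\widehat\B_{t+1}\widehat\B_{t+1}^\top)}
{\det(\widehat\B_t\widehat\B_t^\top)}=\det(P_t\Gamma_t)^2\longrightarrow\infty .
\]
This contradicts boundedness of $\B_t$.

It follows that $P_t$ and $\Gamma_t$ have positive definite limits $P_*$ and
$\Gamma_*$. Their product is diagonalizable with positive eigenvalues. Suppose
that one exceeds $1$, and take $F$ and $\eta$ from Lemma~\ref{lem:cone}. Choose
$t_0$ with $\|P_t\Gamma_t-P_*\Gamma_*\|\le\eta$ for $t\ge t_0$. Since
$\widehat\B_{t_0}$ is surjective, some vector $y$ satisfies
$\widehat\B_{t_0}y\in F\setminus\{0\}$. Then $\widehat\B_ty$ is unbounded, which
is impossible. Thus $\Gamma_*\preceq P_*^{-1}$. Keeping one term of $\Gamma_*$
gives
\[
\omega_k^*\kappa_k(\X^*)\,a_k^\top G_{\omega^*}^{-1}a_k\le1 .
\]
Since $\omega^*\le w/\eps$, we obtain
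$d_k(\X^*)\ge\eps\delta_k\ell_k^V\omega_k^*/w_k$. If $d_k(\X^*)\le\delta_k$,
then $\omega_k^*/w_k\ge(\delta_k^2+\eps^2)^{-1/2}$ and \eqref{eq:sepV} follows.
Otherwise it follows from $\ell_k^V\le1$.
\end{proof}

\section{Separation from Almost Every Start}\label{sec:ae}
Tied pairs do not appear in $\Gamma_t$, so they need a different argument. We
replace the determinant of $\B$ by a Jacobian determinant of the iteration.

Let $\cR_v$ be the set of starts for which $\X^{[t,j]}$ is separated for all
$t<v$ and $j<m$. This set is open, and $T^v$ is analytic on it. Put
$\cR=\bigcap_v\cR_v$. For an open set $O$, define the Borel set of trapped
starts
\[
\cK(O)=\{\X\in\cR:T^v(\X)\in O\text{ for all }v\ge0\}.
\]
We first show that these sets are null near collapsed points. We then show that
almost no orbit enters a null trapped set.

\subsection{Volume expansion at a collision}
We use the bound of \citet{milnor}: the common real zero set of polynomials of
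degree at most $d$ in $N$ variables has at most $d(2d-1)^{N-1}$ connected
components.

\begin{proposition}[Collapsed points trap a null set]\label{prop:trap}
Let $p\ge2$ and $m=1$. Every collapsed point $\X^*$ has an open neighborhood
$O$ such that $\cK(O)$ is null.
\end{proposition}
\begin{proof}
A linear change of coordinates preserves the ranks of the $A_k$, so we may
assume that $H(\X^*)=I$. Set $C=7^{2\dim\Omega_0+3|\cP|}$.

\emph{Step 1: a fixed splitting.} Let
$\mathcal C=\{k\in\cP_+:d_k(\X^*)=0\}$. For separated $\X$, put
\[
\widetilde M(\X)=\sum_{k\in\mathcal C}M_k(\X)+\sum_{k\notin\mathcal C}M_k(\X^*).
\]
Then $M(\X)-\widetilde M(\X)\to0$ as $\X\to\X^*$. For $k\in\mathcal C$, the
first coefficient in \eqref{eq:M} has a positive limit because
$r_k\to\delta_k>0$, and the second tends to infinity. Hence, near $\X^*$ and for
some $c>0$,
\[
\widetilde M(\X)\succeq M^\circ
:=c\sum_{k\in\mathcal C}A_k^*A_k+\sum_{k\notin\mathcal C}M_k(\X^*).
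\]
Moreover, $\widetilde M(\X)$ vanishes on $\ker M^\circ$. Let
$F=(\ker M^\circ)^\perp$, let $\nu=\dim F$, and let $\pi$ be the orthogonal
projection onto $F$. Then $\widetilde M=\pi\widetilde M\pi$, and the eigenvalues
of $\widetilde M|_F$ are at least some fixed $c_0>0$.

Fix $k\in\mathcal C$. Since $\rank A_k\ge2$, there is a unit vector $h$ with
$A_kh\perp s_k$ and with $\|A_kh\|$ at least the second singular value of
$A_k$, which is positive. By \eqref{eq:M},
$\lambda_{\max}(\widetilde M)\to\infty$. Therefore
\begin{equation}\label{eq:blowup}
\det\bigl(\widetilde M(\X)|_F\bigr)\longrightarrow\infty
\quad\text{as }\X\to\X^*\text{ through separated points}.
\end{equation}

\emph{Step 2: expansion.} Let $\mathcal G=\{h:\|h-\pi h\|\le\|\pi h\|\}$. For
$h\in\mathcal G$ we have $\|h\|\le2\|\widetilde Mh\|/c_0$. By
Lemma~\ref{lem:deriv}(i), $DT=H^{-1}(\widetilde M+E)$, where $H^{-1}-I$ and $E$
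tend to zero as both $\X$ and $T(\X)$ approach $\X^*$. We can therefore choose
an open ball $O$ about $\X^*$ such that
\begin{equation}\label{eq:cone}
\|DT(\X)h-\widetilde M(\X)h\|\le\tfrac12\|\widetilde M(\X)h\|
\quad(h\in\mathcal G),\qquad
\det\bigl(\widetilde M(\X)|_F\bigr)\ge2^{\nu+1}C,
\end{equation}
whenever $\X$ is separated and $\X,T(\X)\in O$. Since $\widetilde Mh\in F$, the
first inequality shows that $DT(\X)$ maps $\mathcal G$ into itself. If a linear
map $Z:F\to\Omega_0$ has image in $\mathcal G$ and $\pi Z$ is invertible, the
same inequality gives
\[
\pi\,DT(\X)Z=(I+\Theta)\,\widetilde M(\X)\,\pi Z
\]
for an operator $\Theta$ on $F$ with $\|\Theta\|\le\frac12$. Thus
$|\det(\pi\,DT(\X)Z)|\ge2C\,|\det(\pi Z)|$.

Fix a translate $F'$ of $F$. Let $O_v$ be the relatively open set of points
$\X\in F'\cap\cR_v$ with $\X,T(\X),\dots,T^v(\X)\in O$, and define
$\Psi_v=\pi\circ T^v:O_v\to F$. By induction,
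\begin{equation}\label{eq:expand}
|\det D\Psi_v|\ge(2C)^v\quad\text{on }O_v .
\end{equation}

\emph{Step 3: multiplicity.} Fix $y\in F$ and $v\ge1$. Introduce unknowns
$\X_0,\dots,\X_v$ and, for each $t<v$, unknowns $\omega_{k,t}$ for $k\in\cP$ and
$d_{k,t},\kappa_{k,t}$ for $k\in\cP_+$. Impose $\X_0\in F'$, $\pi\X_v=y$,
equation \eqref{eq:update} between $\X_t$ and $\X_{t+1}$, and
\[
d_{k,t}^2=\|A_k\X_t\|^2,\qquad \kappa_{k,t}d_{k,t}=\delta_k,\qquad
\omega_{k,t}^2\bigl((\delta_k-d_{k,t})^2+\eps^2\bigr)=w_k^2 .
\]
When $\delta_k=0$, use instead $\kappa_{k,t}=0$ and
$\omega_{k,t}^2(\|A_k\X_t\|^2+\eps^2)=w_k^2$. These equations have degree at
most four in at most $v(2\dim\Omega_0+3|\cP|)$ variables.

Each point of $\Psi_v^{-1}(y)$ gives a real solution with positive $d_{k,t}$ and
$\omega_{k,t}$. Nearby real solutions have the same signs, so they also come
from points of $\Psi_v^{-1}(y)$. By \eqref{eq:expand}, $\Psi_v$ is locally
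injective, and the solution is therefore isolated. Milnor's bound gives
$\#\Psi_v^{-1}(y)\le C^v$. The area formula now yields
\[
(2C)^v\vol_\nu(O_v)\le\int_{O_v}|\det D\Psi_v|\le C^v\vol_\nu(\pi O).
\]
Since $\cK(O)\cap F'\subset O_v$ for every $v$, this intersection is null in
$F'$. Fubini's theorem completes the proof.
\end{proof}
The argument allows any number of simultaneous collisions, approached at
unrelated rates.

\subsection{Rank of the iterated update}
A null trapped set could still receive an open set of starts if the iteration
lost too much rank. Some loss does occur: when $q=0$ and the graph is a tree,
one update fits every distance exactly. We control the rank in two regimes.

\begin{assumption}[Two regimes]\label{ass:regime}
At least one of the following holds.
\begin{enumerate}
\item[(a)] No pair in $\cP_+$ is tied. The values $p,m\ge1$ are arbitrary.
\item[(b)] $p\ge2$, $m=1$, and the pairs in $\cP_+$ connect all objects. Ties
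are arbitrary, and $q=0$ is allowed.
\end{enumerate}
\end{assumption}
The connectivity in (b) is automatic when all active dissimilarities are
positive.

\begin{proposition}[Stable rank]\label{prop:rank}
Under Assumption~\ref{ass:regime}, the complement of $\cR$ is null. There are
integers $r$ and $v_0\ge1$ such that, for each $v\ge v_0$, $\rank DT^v\le r$ on
$\cR_v$, with equality almost everywhere.
\end{proposition}
\begin{proof}
Rank is lower semicontinuous, so equality almost everywhere implies the
inequality everywhere.

In regime (a), Theorem~\ref{thm:det} shows that $\cR$ contains
$\{\det\B\ne0\}$. The two components of this set are exchanged by negating a
column of $\B$, an isometry that commutes with $T$. By analyticity, $DT^v$ has
one rank $r_v$ almost everywhere. The chain rule gives $r_{v+1}\le r_v$, so
these ranks stabilize. The rest of the proof concerns regime (b).

\emph{Step 1: tree coordinates.} Choose a spanning tree $\cS\subset\cP_+$ and a
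subset $\cJ\subset\cS$ such that $(a_k)_{k\in\cJ}$ is a basis of $\R^q$. Then
$(x_k)_{k\in\cS}$ and $(b_k)_{k\in\cJ}$ are linear coordinates on $\Omega_0$.
For $l\in\cP$, write
\[
x_l=\sum_{k\in\cS}\alpha_{lk}x_k,\qquad b_l=\sum_{k\in\cJ}\gamma_{lk}b_k,
\]
where $\alpha_{lk}=\pm1$ on the tree path joining the ends of $l$, and
$\alpha_{lk}=0$ elsewhere. With $t_k=w_k/\omega_k$, equation \eqref{eq:update}
becomes
\begin{align}
x_k^+&=\kappa_kx_k+\frac{t_k}{w_k}f_k,&
f_k&=\sum_{l\notin\cS}\alpha_{lk}\omega_l(\kappa_lx_l-x_l^+)&&(k\in\cS),
\label{eq:x}\\
b_k^+&=\kappa_kb_k+\frac{t_k}{w_k}g_k,&
g_k&=\sum_{l\notin\cJ}\gamma_{lk}\omega_l(\kappa_lb_l-b_l^+)&&(k\in\cJ).
\label{eq:b}
\end{align}
An edge $k\in\cS$ is a \emph{bridge} if $\alpha_{lk}=0$ for all $l\notin\cS$.
Call a bridge \emph{free} if $a_k=0$, or if $k\in\cJ$ and $\gamma_{lk}=0$ for
all $l\ne k$. The coordinates of a free edge are $y=x_k$ in the first case and
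$y=(x_k,b_k)$ in the second. They evolve by $y\mapsto\delta_ky/\|y\|$ and enter
no other equation. Thus $T$ is the product of these idempotent maps of corank
one and a map $T_0$ in the remaining coordinates, if any remain.

It suffices to show that $\det DT_0\not\equiv0$. Indeed, the separated domain
of $T_0$ is the complement of finitely many subspaces of codimension at least
two, so it is connected. The analytic map $T_0$ is then a local diffeomorphism
almost everywhere, and it pulls null sets back to null sets. It follows that
almost every orbit remains separated and that every iterate of $T_0$ has full
rank almost everywhere. We now discard the free edges, keeping the names $\cS$
and $\cJ$.

\emph{Step 2: complex continuation.} Let a dot denote the complex bilinear
scalar product, and put $D_l=x_l\cdot x_l+b_l\cdot b_l$. Complexify the
coordinates, and adjoin variables $d_k,t_k$ for $k\in\cS$ subject to
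\[
d_k^2=D_k,\qquad t_k^2=(d_k-\delta_k)^2+\eps^2,\qquad x_{k1}+\ii x_{k2}\ne0 .
\]
The first equation determines $x_{k1}-\ii x_{k2}$ from $x_{k1}+\ii x_{k2}$ and
the other variables. The second defines a conic isomorphic to
$\C\setminus\{0\}$. The resulting complex manifold $\mathcal Z$ is thus a
product of copies of $\C$ and $\C\setminus\{0\}$. Let
$\Sigma\subset\mathcal Z$ be the proper analytic subset on which
$D_l\in\{0,(\delta_l\pm\ii\eps)^2\}$ for some $l\notin\cS$. The choices of the
square roots $d_l$ and $t_l$, $l\notin\cS$, form a finite covering of the
connected manifold $\mathcal Z\setminus\Sigma$.

Take a component of this covering that contains a real point with all $d_l$ and
$t_l$ positive. By Cramer's rule, $T_0$ extends to a meromorphic map on it. If
$\det DT_0\equiv0$, the Jacobian of this extension vanishes identically. The
component covers all of $\mathcal Z\setminus\Sigma$. It is therefore enough to
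find one base point near which the Jacobian is not identically zero, for every
choice of the roots.

\emph{Step 3: the base point.} Put $\zeta_k=\delta_k+\ii\eps$ for $k\in\cJ$ and
$\zeta_k=\delta_k-\ii\eps$ for $k\in\cS\setminus\cJ$. For $z\ne0$, let
\[
e(z)=\Bigl(\frac{z+z^{-1}}2,\frac{z-z^{-1}}{2\ii},0,\dots,0\Bigr)\in\C^p,
\qquad\text{so that}\qquad
e(z)\cdot e(z')=\frac12\Bigl(\frac z{z'}+\frac{z'}z\Bigr).
\]
Consider the points with all $b_k=0$ and with $t_k=0$, $d_k=\zeta_k$, and
$x_k=\zeta_ke(z_k)$ for $k\in\cS$. At these points \eqref{eq:x} gives
$x_k^+=\delta_ke(z_k)$, and
\[
D_l=\Bigl(\sum_h\alpha_{lh}\zeta_hz_h\Bigr)
\Bigl(\sum_h\alpha_{lh}\zeta_hz_h^{-1}\Bigr)\qquad(l\notin\cS).
\]
Each such tree path has at least two edges. Hence $D_l$ is nonconstant, and the
point lies outside $\Sigma$ for generic $z=(z_h)$. We claim that $z$ can be
chosen so that
\begin{equation}\label{eq:force}
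e(z_k)\cdot f_k\ne0\quad
\text{for every nonbridge }k\in\cS\text{ and every choice of roots}.
\end{equation}

Fix a nonbridge $k$. For $l\notin\cS$ with $\alpha_{lk}\ne0$, define nonzero
linear forms in $y_h=z_h^{-1}$, $h\ne k$, by
\[
\lambda_l(y)=\sum_{h\ne k}\alpha_{lh}\zeta_hy_h,\qquad
\beta_l(y)=\sum_{h\ne k}\alpha_{lh}\delta_hy_h .
\]
Fix a generic $y$ and let $z_k\to+\infty$. Then $d_l^2$ and $t_l^2$ are both
asymptotic to $\alpha_{lk}\zeta_k\lambda_l(y)z_k$. Also
$\omega_l\kappa_l\,e(z_k)\cdot x_l=O(1)$ and
$e(z_k)\cdot x_l^+=\frac12\beta_l(y)z_k+O(1)$. Consequently
\[
e(z_k)\cdot f_k=\frac{\sqrt{z_k}}2\Biggl(\sum_{l\notin\cS:\,\alpha_{lk}\ne0}
\pm\frac{w_l\beta_l(y)}{\sqrt{\alpha_{lk}\zeta_k\lambda_l(y)}}+o(1)\Biggr),
\]
with signs determined by the roots. Different pairs have different tree paths,
so the $\lambda_l$ have different supports and define different hyperplanes.
Continuation around one of these hyperplanes negates exactly one term of the
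sum. Hence no branch of the sum vanishes identically, and for generic $y$ and
large $z_k$ every branch of $e(z_k)\cdot f_k$ is nonzero. The product of these
branches is thus a holomorphic function, not identically zero, on the connected
set of $z$ for which the point avoids $\Sigma$. Taking the product over $k$
proves \eqref{eq:force}. Fix such a base point and any choice of roots.

\emph{Step 4: the Jacobian.} Near the base point, use the following
coordinates. For $k\in\cJ$, take $t_k$ and the point $s_k=(x_k,b_k)/d_k$ of the
complex unit sphere in $\C^{p+q}$. For $k\in\cS\setminus\cJ$, take $t_k$ and
the point $e_k=x_k/\sqrt{d_k^2-b_k\cdot b_k}$ of the complex unit sphere in
$\C^p$, with the root near $\zeta_k$. In a small coordinate polydisc, consider
the connected set
\[
\mathcal W=\{t_k=0\text{ for }k\in\cJ,\quad
t_k\ne0\text{ for }k\in\cS\setminus\cJ\}.
\]
The linear system \eqref{eq:x} has identity matrix at the base point, and
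\eqref{eq:b} has identity matrix on $\mathcal W$. Thus $x^+$ is holomorphic on
the polydisc, and $b^+$ is holomorphic near each point of $\mathcal W$. On
$\mathcal W$,
\[
\mathrm d(x_k^+,b_k^+)=\delta_k\,\mathrm ds_k+w_k^{-1}(f_k,g_k)\,\mathrm dt_k
\qquad(k\in\cJ).
\]
For a bridge $k\notin\cJ$, the output $x_k^+=\kappa_kx_k$ depends only on its
own coordinates and those of $\cJ$. The Jacobian on $\mathcal W$ is therefore
block triangular. It has one diagonal block for each $k\in\cJ$, one for each
bridge outside $\cJ$, and one for all remaining edges. The block of $k\in\cJ$ is
invertible exactly when $x_k\cdot f_k+b_k\cdot g_k\ne0$. We check that no block
is singular throughout $\mathcal W$.

For a nonbridge $k\in\cJ$, set all $b_h=0$ and use \eqref{eq:force} and
continuity of $f_k$.

For a bridge $k\in\cJ$, we have $f_k=0$. Since $k$ is not free,
$\gamma_{lk}\ne0$ for some $l\notin\cJ$. We can take $l\in\cS\setminus\cJ$,
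because $\gamma_{l'k}=\sum_{h\ne k}\alpha_{l'h}\gamma_{hk}$ for $l'\notin\cS$.
Choose $b_k\cdot b_k\ne0$ and $b_h=0$ for $h\in\cJ\setminus\{k\}$. On
$\mathcal W$ we then have
\[
b_k\cdot g_k=(b_k\cdot b_k)\sum_{l'\notin\cJ}
\gamma_{l'k}^2\,\omega_{l'}(\kappa_{l'}-\kappa_k).
\]
Let $t_l\to0$ with the other coordinates fixed. Then $\omega_l\to\infty$, while
$\kappa_l\to\delta_l/(\delta_l-\ii\eps)\ne\delta_k/(\delta_k+\ii\eps)=\kappa_k$.
The other terms stay bounded, so the sum is not identically zero.

For a bridge $k\notin\cJ$, we may use $x_k$ in place of $(e_k,t_k)$ because
$t_k\ne0$. The determinant of the block is then
$\kappa_k^p(b_k\cdot b_k)/d_k^2$. It is not identically zero, since $k$ is not
free and so $a_k\ne0$.

The block of the remaining edges is holomorphic on the whole polydisc. At the
base point it is block diagonal, with
$\mathrm dx_k^+=\delta_k\,\mathrm de_k+w_k^{-1}f_k\,\mathrm dt_k$. It is
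invertible there by \eqref{eq:force}, and hence at nearby points of
$\mathcal W$.

Since $\mathcal W$ is connected, the product of the block determinants is not
identically zero. By Step 2, $\det DT_0\not\equiv0$.
\end{proof}

\begin{lemma}[Entering a trapped set]\label{lem:pull}
Suppose that Assumption~\ref{ass:regime} holds and that $\cK(O)$ is null. Then
the set of $\X\in\cR$ with $T^v(\X)\in\cK(O)$ for some $v$ is null.
\end{lemma}
\begin{proof}
Because $\cK(O)$ is forward invariant, it suffices to treat a fixed $v\ge v_0$.
After discarding a null set, consider $\X\in\cR$ with $\Y=T^v(\X)\in\cK(O)$ and
$\rank DT^{v+v_0}(\X)=r$. The chain rule and Proposition~\ref{prop:rank} show
that $DT^{v_0}$ has its maximal rank $r$ at $\Y$, and hence near $\Y$. By the
constant rank theorem, $T^{v_0}$ is a submersion from a neighborhood
$W\subset\cR_{v_0}$ of $\Y$ onto an $r$-dimensional submanifold $\mathcal M$.
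We choose $W$ so small that $T^j(W)\subset O$ for $0\le j<v_0$. Then
\[
W\cap\cK(O)=(T^{v_0}|_W)^{-1}\bigl(\mathcal M\cap\cK(O)\bigr).
\]
The left side is null, so $\mathcal M\cap\cK(O)$ is null in $\mathcal M$ by
Fubini's theorem. The map $T^{v+v_0}$ is a submersion from a neighborhood of
$\X$ into $\mathcal M$. The starts in that neighborhood which $T^v$ sends into
$\cK(O)$ therefore form a null set. Countably many such neighborhoods cover
all the points $\X$ under consideration.
\end{proof}

\subsection{Second-order stationarity of the limit}
\begin{theorem}[Convergence without collapse]\label{thm:main}
Fix any $\eps>0$ and any data satisfying Assumptions~\ref{ass:basic}
and~\ref{ass:regime}. For Lebesgue-almost every $\X^{[0]}\in\Omega_0$, all
iterates of sL1-cSMACOF are separated, and they converge with finite length to
a separated point $\X^*$ such that
\[
\nabla\se(\X^*)=0,\qquad\nabla^2\se(\X^*)\succeq0 .
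\]
The gradient bound \eqref{eq:rate} holds, as does \eqref{eq:sepV} for untied
pairs in $\cP_+$. If $p\ge2$, then also
\begin{equation}\label{eq:sepU}
d_k(\X^*)\ge\ell_k^U\frac{\eps\delta_k}{\sqrt{\delta_k^2+\eps^2}}
\qquad\text{for every }k\in\cP .
\end{equation}
\end{theorem}
\begin{proof}
Every orbit converges by Theorem~\ref{thm:length}. Almost every start lies in
$\cR$ and, if $q\ge1$, has invertible $\B^{[0]}$. In regime (a),
Theorem~\ref{thm:det} shows that its limit is separated. In regime (b), cover
the collapsed points by countably many neighborhoods from
Proposition~\ref{prop:trap}. An orbit starting in $\cR$ with a collapsed limit
eventually enters one of the corresponding sets $\cK(O)$. By
Lemma~\ref{lem:pull}, such starts form a null set. In both regimes,
Theorem~\ref{thm:length} now gives stationarity and \eqref{eq:rate}.

Next, let $\Y$ be a separated stationary point whose Hessian has a negative
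eigenvalue. By Lemma~\ref{lem:deriv}(ii), $DT(\Y)$ is similar to
$I-P^{1/2}\nabla^2\se(\Y)P^{1/2}$, which is symmetric and has an eigenvalue
greater than one. Take $F$ and $\eta$ from Lemma~\ref{lem:cone}, and a ball
$O\subset\cR_1$ about $\Y$ on which $\|DT-DT(\Y)\|\le\eta$. Applying that lemma
to the difference of two orbits shows that $\cK(O)$ meets each translate of $F$
at most once. Hence $\cK(O)$ is null. A countable cover and
Lemma~\ref{lem:pull} exclude all such limits for almost every start.

Finally, let $p\ge2$ and $k=(i,j)\in\cP_+$. At the limit,
$M_k\preceq M\preceq H$. Choose a unit vector $e\in\R^p$ orthogonal to $x_k$,
and test this inequality with $h=(ze^\top,0)$ for $z\perp\mathbf 1$. Since
$A_kh\perp s_k$, formula \eqref{eq:M} gives
\[
\omega_k^*\kappa_k(\X^*)(z_i-z_j)^2\le z^\top\mathbf L_{\omega^*}z
\le\eps^{-1}z^\top\mathbf L_wz,\qquad\omega^*=\omega(\X^*).
\]
Thus $d_k(\X^*)\ge\eps\delta_k\ell_k^U\omega_k^*/w_k$, and \eqref{eq:sepU}
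follows as at the end of the proof of Theorem~\ref{thm:det}.
\end{proof}
The conclusion holds with probability one under any initial distribution with
a density on $\Omega_0$. Randomness is needed only at initialization.

\section{Collapse in One Latent Dimension}\label{sec:line}
The collapsed example of \citet{ling} starts at $\X=0$. When $p=1$ and ties are
present, collapse can occur from an open set of starts, even though every
finite iterate is separated.

\begin{proposition}[An open set of collapsing starts]\label{prop:line}
Let $p=1$, $q=0$, and $n=3$, with unit weights and
$(\delta_{12},\delta_{23},\delta_{13})=(1,3,1)$. Let $\eps>0$ and $m\ge1$ be
arbitrary. From every start with $0<u_2-u_1<2$ and $u_3>u_2$, all iterates are
separated. Their limit has $d_{12}=0$ and admits a negative directional
derivative of $\se$. For every $q\ge1$, the same failure occurs on an open set
of starts for suitable data with $p=1$ and $\cP_+=\cP$.
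\end{proposition}
\begin{proof}
Put $a=u_2-u_1$, $b=u_3-u_2$, and $z=(1-a,\,3-b,\,a+b-1)$, so that
$z_1+z_2+z_3=3$. Let $\phi(t)=\sqrt{t^2+\eps^2}$. When $a,b>0$, the first inner
update minimizes $\sum_j(z_j^+)^2/\phi(z_j)$ subject to $\sum_jz_j^+=3$. Hence
\[
z_j^+=\frac{3\phi(z_j)}{\phi(z_1)+\phi(z_2)+\phi(z_3)}\in(0,3).
\]
By convexity, the denominator is at least $3\phi(1)$. Thus $|z_1|<1$ implies
$0<z_1^+<1$, and so $0<a^+<1$ and $b^+>0$. The order of the points is
unchanged, so further inner updates return the same configuration. The stated
set of starts is therefore invariant.

By Theorem~\ref{thm:length}, $z$ converges to a fixed point of the displayed
map. There $z_j/\phi(z_j)$ does not depend on $j$. Since $t/\phi(t)$ is strictly
increasing, the limit is $z=(1,1,1)$, that is, $a=0$ and $b=2$. Increasing $u_1$
by a small $t>0$ and recentering gives the objective value
$2\rho_\eps(1-t)+\rho_\eps(1)$. Its derivative at $t=0$ is
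$-2/\sqrt{1+\eps^2}$.

For $q\ge1$, add $q$ objects, each joined only to object 3 by a positive
dissimilarity. Choose centered covariates with
$\mathbf v_1=\mathbf v_2=\mathbf v_3$ such that the differences
$\mathbf v_{3+j}-\mathbf v_3$ form a basis of $\R^q$. The new edges are bridges
and the triangle is tied, so the recursion for $(a,b)$ is unchanged.
\end{proof}
Suppose that the three starting coordinates are independent and uniform on
$(-1/2,1/2)$ before centering, as in the protocol of \citet{ling}. Object 2
lies between the others with probability $1/3$. By
Proposition~\ref{prop:line} and reflection, each such run has a collapsed
limit.

\section{Discussion}
The two separation arguments use the same feature of a collision, the
divergence of $\delta_k/d_k$. For an untied pair, this factor multiplies a
determinant of the covariate transformation. For a tied pair, it multiplies
perturbations orthogonal to $A_k\X$. A tied pair on the line has no such
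perturbation, which accounts for Proposition~\ref{prop:line}.

Several questions remain. For tied pairs with $p\ge2$, we have not proved
separation when $m\ge2$ or when the positive dissimilarities fail to connect
the objects. Theorems~\ref{thm:length} and~\ref{thm:det} still apply in those
cases. Theorem~\ref{thm:main} concerns almost every pair $(\U^{[0]},\B^{[0]})$,
so its use requires randomizing both blocks. A positive semidefinite Hessian
does not imply local minimality at a degenerate point, and we claim neither
global optimality nor a linear rate. All results concern exact updates, rather
than the wider class of inner procedures permitted by the acceptance condition
of \citet{ling}.

\section{Conclusion}
The iterates of sL1-cSMACOF always converge. With distinct covariates, an
invertible initial transformation guarantees a separated stationary limit. With
arbitrary ties, positive dissimilarities on a connected graph, and at least two
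latent dimensions, the default algorithm reaches a separated second-order
stationary point from almost every start. In these settings the noncollapse
hypothesis is replaced by explicit lower bounds on the limiting distances. With
one latent dimension and ties, random initialization does not remove it.

\end{document}
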